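# A short proof of the oracle property in joint location, scale and skewness models with a skew-t-normal distribution

Claude

*Autonomous unpublished manuscript*

Wu, Tian, Zhang and Ma (2017) stated the consistency and the oracle property of penalized likelihood estimators in a joint regression model with a *skew-t-normal* (StN) distribution. We derive both results from a single linearization of the score, which follows in turn from one integrable bound. The setting is theirs: fixed dimension, bounded covariates and any known degrees of freedom $\nu>2$. We make explicit two conditions on which their argument relies, nondegenerate information and a Taylor expansion of the penalty, and show that neither can be omitted. Their condition on the slope of the penalty at zero then yields a local maximizer with the oracle property. A uniform version of that condition, satisfied by the three penalties they use, yields the property for every $\sqrt n$-consistent local maximizer.

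AMS 2000 subject classifications: Primary 62F12; Secondary 62J07.

Keywords and phrases: Asymptotic linearity, Oracle property, Penalized maximum likelihood estimator, Skew-t-normal distribution, Variable selection.

## 1. INTRODUCTION

Regression data are often both asymmetric and heavy tailed. The StN distribution of Gómez et al. (2007) accommodates the two features together. Wu et al. (2017) allowed its location, scale and skewness to depend on covariates, and selected variables in all three parts by penalized likelihood. Their main result is the oracle property: the zero coefficients are estimated as exactly zero, and the estimators of the others are asymptotically normal.

Several routes to results of this kind are available. For example, Fan and Li (2001) compared the penalized likelihood on a sphere with its value at the center, then proved a sparsity lemma, and finally expanded the likelihood equations. Fan and Peng (2004) carried this scheme over to diverging dimension. Johnson et al. (2008) studied penalized estimating functions, taking their asymptotic linearity as a hypothesis. Kwon and Kim (2012) showed that the maximum likelihood estimator in the true submodel is asymptotically a local maximizer of the SCAD-penalized likelihood. Gauss and Nagler (2026) treated non-identically distributed data in diverging dimension, with correspondingly heavier tools.

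The simplest earlier proof that we know for this model is that of Wu et al. (2017), which follows the scheme of Fan and Li. However, it needs a new Taylor expansion at each of its three stages. It also relies on moments that the StN model need not possess: its application of Chebyshev's inequality to the Hessian can fail when $\nu\le4$.

This motivates a proof with only one expansion. We bound the squared score and the Hessian, weighted by the density, by a single integrable function. That bound supplies all the probabilistic input, and the rate, the sparsity and the normal limit then take a few lines each. The comparison on a sphere is classical and is used as in Fan and Li (2001). Starting from asymptotic linearity follows Johnson et al. (2008), and maximizing first over the true submodel follows Kwon and Kim (2012), among others. Our contribution is a short, complete argument for this model that holds for every $\nu>2$.

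Section 2 states the model and the theorems, and explains how the statements relate to the printed ones. Section 3 presents the linearization and compares the proofs, and Section 4 concludes. The whole proof is in Appendices A and B. Appendix C contains counterexamples and is not needed for the proof.

## 2. VARIABLE SELECTION IN THE JOINT MODEL

### 2.1 The skew-t-normal regression model

Let $t_\nu$ be the Student density, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The $\mathrm{StN}(\mu,\sigma^2,\lambda,\nu)$ density is

$$f(y)=\frac2\sigma\,t_\nu\Big(\frac{y-\mu}{\sigma}\Big)\Phi\Big(\lambda\frac{y-\mu}{\sigma}\Big).\tag{1}$$

For a known $\nu>2$, the responses $Y_1,\dots,Y_n$ are independent, with

$$Y_i\sim\mathrm{StN}\big(x_i^\top\beta,\ \exp(z_i^\top\gamma),\ w_i^\top\alpha,\ \nu\big).\tag{2}$$

The parameter $\theta=(\beta^\top,\gamma^\top,\alpha^\top)^\top$ has fixed dimension $s$.

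### 2.2 Penalized likelihood

Write $\ell(\theta)$ for the log-likelihood, and put

$$\mathcal L(\theta)=\ell(\theta)-n\sum_{j=1}^s p_{nj}(|\theta_j|),\tag{3}$$

where $p_{nj}$ is a penalty with tuning parameter $\tau_{nj}$. Penalties are nonnegative, vanish at $0$ and are continuous on $(0,\infty)$. A hypothesis on a derivative includes its existence. The tuning parameters may depend measurably on the data. In that case convergence involving them is in probability, and conditions on lower limits hold almost surely.

A *$\sqrt n$-consistent local maximizer* is a sequence $\hat\theta_n$ that satisfies $\|\hat\theta_n-\theta_0\|=O_p(n^{-1/2})$, where $\theta_0$ is the true value, and that locally maximizes $\mathcal L$ with probability tending to 1.

### 2.3 Asymptotic properties

Order the coordinates so that $\theta_{0j}\ne0$ exactly when $j\le s_1$. Superscripts $(1)$ and $(2)$ denote the first $s_1$ and the remaining coordinates. Let $\bar{\mathcal I}_n$ be the Fisher information at $\theta_0$ divided by $n$, with leading $s_1\times s_1$ block $\bar{\mathcal I}_n^{(1)}$. Define

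$$c_n=\big(p'_{nj}(|\theta_{0j}|)\,\mathrm{sgn}(\theta_{0j})\big)_{j\le s_1},\qquad A_n=\mathrm{diag}\big(p''_{nj}(|\theta_{0j}|)\big)_{j\le s_1},$$

and let $a_n$ and $b_n$ be the largest absolute entries of $c_n$ and $A_n$. The regularity conditions are as follows.

(C1) The covariates are nonrandom.

(C2) The parameter space is compact and contains $\theta_0$ in its interior.

(C3) The covariates are uniformly bounded.

(C4) The responses follow (2) with $\theta=\theta_0$.

(C5) For some $\kappa>0$ and all large $n$, the eigenvalues of $\bar{\mathcal I}_n$ are at least $\kappa$.

(C6) For $j\le s_1$ and each $M>0$, uniformly in $|t|\le M/\sqrt n$,

$$p'_{nj}(|\theta_{0j}|+t)=p'_{nj}(|\theta_{0j}|)+p''_{nj}(|\theta_{0j}|)\,t+o_p(n^{-1/2}).$$

**Theorem 1** (Consistency). *Suppose that* (C1)–(C6) *hold, that $a_n=O_p(n^{-1/2})$, and that $b_n\to0$ and $\tau_{nj}\to0$. Then a $\sqrt n$-consistent local maximizer $\hat\theta_n$ exists.*

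**Theorem 2** (Oracle property). *In addition to the hypotheses of Theorem 1, suppose that $\bar{\mathcal I}_n$ converges to a positive definite matrix $\mathcal I$ and that, for $j>s_1$,*

$$\liminf_{n\to\infty}\ \liminf_{t\to0^+}\frac{p'_{nj}(t)}{\tau_{nj}}>0,\qquad\sqrt n\,\tau_{nj}\to\infty.\tag{4}$$

*Then $\hat\theta_n$ in Theorem 1 can be chosen to satisfy*

(i) (Sparsity) $\Pr(\hat\theta_n^{(2)}=0)\to1$;

(ii) (Asymptotic normality)

$$\sqrt n\,(\bar{\mathcal I}_n^{(1)})^{-1/2}(\bar{\mathcal I}_n^{(1)}+A_n)\big\{\hat\theta_n^{(1)}-\theta_0^{(1)}+(\bar{\mathcal I}_n^{(1)}+A_n)^{-1}c_n\big\}\xrightarrow{\mathrm L}N_{s_1}(0,I_{s_1}).$$

*Moreover, every $\sqrt n$-consistent local maximizer satisfies* (i) *and* (ii) *if*

$$\sqrt n\inf_{0<t\le M/\sqrt n}p'_{nj}(t)\to\infty\qquad\text{for all }j>s_1\text{ and }M>0.\tag{5}$$

**Remark 1:** Wu et al. (2017) list (C1)–(C4) and (4). Their proofs also rely on the other three conditions, none of which can simply be deleted.

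- Condition (C5) follows from a hypothesis of their Theorem 2, and they use that hypothesis already in proving Theorem 1. Without (C5), Theorem 1 is false (Example 1).
- Condition (C6) says that their Taylor expansion of the penalty has a negligible remainder. It follows from condition (D) of Fan and Peng (2004). Without it there may be no $\sqrt n$-consistent local maximizer (Example 2).
- Condition (5) is the form of (4) needed in their sparsity step, which bounds the slope on all of $(0,Cn^{-1/2})$. It appears explicitly in Johnson et al. (2008). We need it only for the assertion about *every* local maximizer, which is false under (4) alone (Example 3).

**Remark 2:** Wu et al. (2017) use the SCAD, hard thresholding and LASSO penalties. For each of these, $p'_{nj}$ is constant near $|\theta_{0j}|>0$ once $\tau_{nj}$ is small, so (C6) holds. Also $p'_{nj}(t)\ge\tau_{nj}$ for $0<t\le\tau_{nj}/2$, so (4) implies (5). For these penalties, Theorem 2 therefore holds under the printed hypotheses alone, for every $\sqrt n$-consistent local maximizer.

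## 3. LINEARIZATION

### 3.1 The main lemma

We rescale the parameter and separate the penalties on the zero coefficients. Define $F$ and $Q$ by

$$\mathcal L(\theta_0+u/\sqrt n)=F(u)-Q(u),\qquad Q(u)=n\sum_{j>s_1}p_{nj}(|u_j|/\sqrt n).$$

Thus $Q$ is nonnegative, depends only on $u^{(2)}$, and vanishes when $u^{(2)}=0$. Put

$$Z_n=n^{-1/2}\nabla\ell(\theta_0),\qquad W_n=Z_n-\sqrt n\,(c_n^\top,0^\top)^\top.$$

**Lemma 1.** *Assume* (C1)–(C4).

(a) *The matrices $\bar{\mathcal I}_n$ are bounded and $Z_n=O_p(1)$. If $\bar{\mathcal I}_n\to\mathcal I$, then $Z_n\xrightarrow{\mathrm L}N_s(0,\mathcal I)$.*

(b) *If* (C6) *holds and $b_n\to0$, then for any random radii $R_n=O_p(1)$,*

$$\nabla F(u)=W_n-\bar{\mathcal I}_nu+o_p(1)\qquad\text{uniformly in }\|u\|\le R_n.\tag{6}$$

### 3.2 Comparison with the earlier proof

Equation (6) replaces all three expansions in the earlier proof. Integrating it gives the rate, on a ball of explicit radius. Its right side is bounded in probability while the slope of $Q$ at zero diverges, which gives sparsity without a separate lemma. Setting its first $s_1$ coordinates equal to zero gives the normal limit.

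The proof of (6) needs neither the variance of the Hessian nor the expectation of a third derivative, and both can be infinite. For example, take $x_i=z_i=w_i=1$ and $\theta_0=(1,0,0)^\top$, so that $e=Y_i-1$ has density $t_\nu$. The second and third $\alpha$-derivatives of the log-density at $\theta_0$ are

$$-\frac2\pi\,e^2\qquad\text{and}\qquad\sqrt{\frac2\pi}\Big(\frac4\pi-1\Big)e^3.$$

The former has infinite variance for $\nu\le4$, so the Chebyshev step of Wu et al. (2017) is unavailable. The latter is not integrable for $\nu\le3$, so the third-derivative condition of Fan and Li (2001) fails. Both ranges contain $\nu=3$, one of the values that Wu et al. recommend.

## 4. CONCLUSION

Under the conditions of Section 2.3, consistency and the oracle property in the StN joint model follow from the single relation (6). The form of the density enters only through its smoothness and the bound (A.1) below. The assumption $\nu>2$, already part of the model, is exactly what makes that bound integrable.

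## APPENDIX A: PROOF OF THE LINEARIZATION

**Proof of Lemma 1.** Fix a closed ball $K$ centered at $\theta_0$ inside the parameter space. Norms are Euclidean, also for matrices. Constants do not depend on $n$, $i$, $y$ or $\theta\in K$.

*An integrable bound.* Let $m=\varphi/\Phi=(\log\Phi)'$, so that $m'(x)=-m(x)\{x+m(x)\}$. A standard normal variable conditioned to lie below $x$ has mean $-m(x)<x$ and variance $1+m'(x)>0$. Hence $-1<m'<0$, and so $0<m(x)\le1+|x|$.

The density $f_i(y;\theta)$ of $Y_i$ has logarithm

$$l_i=-\tfrac12z_i^\top\gamma+\log\{2t_\nu(e)\}+\log\Phi(k),$$

where $e=(y-x_i^\top\beta)\exp(-z_i^\top\gamma/2)$ and $k=(w_i^\top\alpha)e$. Both $e$ and $k$ are affine in $y$. By (C3), they and their first two $\theta$-derivatives are bounded by $C(1+|y|)$. The first two derivatives of $\log t_\nu$ are bounded, so the chain rule gives

$$\|\nabla l_i\|\le C(1+|y|)\{1+m(k)\},\qquad\|\nabla^2l_i\|\le C(1+|y|)^2.$$

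Furthermore $f_i\le C(1+|y|)^{-\nu-1}\Phi(k)$, and $\Phi m^2=\varphi m$ is bounded. Therefore

$$f_i\Big\{1+\|\nabla l_i\|^2+\sup_K\|\nabla^2l_i\|\Big\}\le g(y):=C(1+|y|)^{1-\nu}.\tag{A.1}$$

Since $\nu>2$, $g$ is integrable, and $\rho(T):=\int_{|y|>T}g\to0$ as $T\to\infty$. For $|y|\le T$, smoothness and compactness bound the first three $\theta$-derivatives of $l_i$ by a constant $C_T$.

*Part* (a). By (A.1), $g$ dominates $\nabla f_i=f_i\nabla l_i$ and $\nabla^2f_i=f_i(\nabla^2l_i+\nabla l_i\nabla l_i^\top)$. We may thus differentiate $\int f_i\,\mathrm dy=1$ twice under the integral, obtaining

$$EZ_n=0,\qquad\mathrm{Cov}(Z_n)=\bar{\mathcal I}_n=-n^{-1}E\nabla^2\ell(\theta_0).$$

Also $E\|Z_n\|^2=\mathrm{tr}\,\bar{\mathcal I}_n\le\int g$, which proves the two boundedness claims. For any $\varepsilon>0$, as soon as $\varepsilon\sqrt n>C_T$, the scores at $\theta_0$ satisfy

$$\frac1n\sum_{i=1}^nE\Big[\|\nabla l_i\|^2\,\mathbf 1\{\|\nabla l_i\|>\varepsilon\sqrt n\}\Big]\le\rho(T).$$

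As $T$ is arbitrary, the left side tends to zero. The Lindeberg–Feller theorem (van der Vaart, 1998, Proposition 2.27) states that, for independent centered vectors satisfying this condition whose average covariance tends to $\mathcal I$, the sum divided by $\sqrt n$ converges in law to $N_s(0,\mathcal I)$. This proves (a).

*Part* (b). With $H_i(\theta)=\nabla^2l_i(Y_i;\theta)$, we have

$$n^{-1}\nabla^2\ell(\theta)+\bar{\mathcal I}_n=\frac1n\sum_{i=1}^n\{H_i(\theta)-EH_i(\theta_0)\}.$$

Split each $H_i$ into its parts on $\{|Y_i|\le T\}$ and $\{|Y_i|>T\}$. The average formed from the first parts is $C_T$-Lipschitz in $\theta$. At $\theta_0$ its terms are independent and centered, so its mean square is at most $C_T^2/n$. By (A.1), the average formed from the second parts has expected supremum at most $2\rho(T)$. For fixed $M$ and large $n$, it follows that

$$E\sup_{\|\theta-\theta_0\|\le M/\sqrt n}\big\|n^{-1}\nabla^2\ell(\theta)+\bar{\mathcal I}_n\big\|\le\frac{C_T(M+1)}{\sqrt n}+2\rho(T).$$

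Letting $n\to\infty$ and then $T\to\infty$ shows that the supremum is $o_p(1)$. Integration along a segment now gives, uniformly in $\|u\|\le M$,

$$n^{-1/2}\nabla\ell(\theta_0+u/\sqrt n)=Z_n-\bar{\mathcal I}_nu+o_p(1).\tag{A.2}$$

For $j\le s_1$, (C6) and $b_n\to0$ show that the $u_j$-derivative of $np_{nj}(|\theta_{0j}+u_j/\sqrt n|)$ is $\sqrt n\,c_{nj}+o_p(1)$, with the same uniformity. Subtracting these derivatives from (A.2) proves (6) for the radius $M$. It extends to $R_n$ because $\limsup_n\Pr(R_n>M)\to0$ as $M\to\infty$. ∎

## APPENDIX B: PROOFS OF THE THEOREMS

Throughout, $\hat\theta_n=\theta_0+\hat u/\sqrt n$, and ties among maximizers are broken lexicographically.

**Proof of Theorem 1.** Let $B$ be the closed ball about $0$ of radius $R_n=3(\|W_n\|+1)/\kappa$. By Lemma 1(a) and the hypothesis on $a_n$, we have $R_n=O_p(1)$. With probability tending to 1, therefore, $\theta_0+B/\sqrt n$ lies in the parameter space and the remainder in (6) has norm at most 1 on $B$. On this event, the mean value theorem applied to $F(u)-W_n^\top u+\frac12u^\top\bar{\mathcal I}_nu$ and (C5) give

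$$F(u)-F(0)\le(\|W_n\|+1)R_n-\frac\kappa2R_n^2<0\qquad\text{for }\|u\|=R_n.\tag{B.1}$$

The upper semicontinuous function $F-Q$ attains its maximum over $B$ at some $\hat u$. Since $Q\ge0=Q(0)$, (B.1) forces $\|\hat u\|<R_n$. Thus $\hat u$ is a local maximizer and $\hat u=O_p(1)$. ∎

**Proof of Theorem 2.** *A sparse local maximizer.* On the same event, now let $\hat u$ maximize $F$ over $\{u\in B:u^{(2)}=0\}$. Again (B.1) gives $\|\hat u\|<R_n$. By (6),

$$G_n:=\sup_B\|\nabla F\|=O_p(1).$$

By (4), with probability tending to 1 there is a $\delta>0$, depending on $n$ and the data, such that $\sqrt n\,p'_{nj}(t/\sqrt n)\ge G_n$ for all $0<t\le\delta$ and $j>s_1$. As the penalties are nonnegative, the mean value theorem gives $Q(u)\ge G_n\|u^{(2)}\|$ whenever $\|u^{(2)}\|\le\delta$. Hence, for all $u$ sufficiently close to $\hat u$,

$$F(u)-Q(u)\le F(u)-G_n\|u^{(2)}\|\le F(u^{(1)},0)\le F(\hat u)=F(\hat u)-Q(\hat u).$$

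So $\hat\theta_n$ is a $\sqrt n$-consistent local maximizer, and it satisfies (i) by construction.

*Other local maximizers.* Assume (5), and let $\hat\theta_n$ be any $\sqrt n$-consistent local maximizer. If $\hat u_j\ne0$ for some $j>s_1$, stationarity in that coordinate requires

$$|\partial_jF(\hat u)|=\sqrt n\,p'_{nj}(|\hat u_j|/\sqrt n).$$

The left side is $O_p(1)$ by (6). By (5), the right side diverges uniformly on $\{0<|\hat u_j|\le M\}$, so this event has probability tending to zero for every $M$. Since $\hat u=O_p(1)$, (i) follows.

*Asymptotic normality.* In either case, with probability tending to 1, $\hat u^{(2)}=0$ and the first $s_1$ coordinates of $\nabla F(\hat u)$ vanish. Since $A_n\hat u^{(1)}=o_p(1)$, (6) becomes

$$(\bar{\mathcal I}_n^{(1)}+A_n)\hat u^{(1)}+\sqrt n\,c_n=Z_n^{(1)}+o_p(1).$$

Multiplying by $(\bar{\mathcal I}_n^{(1)})^{-1/2}$ turns the left side into the expression in (ii). Lemma 1(a) and Slutsky's theorem finish the proof. ∎

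## APPENDIX C: COUNTEREXAMPLES

In these examples $\beta$, $\gamma$ and $\alpha$ are scalars, and $x_i=z_i=1$.

**Example 1** (Condition (C5)). Take $w_1=1$, $w_i=0$ for $i>1$, and no penalty. Then $\partial\ell/\partial\alpha$ is a positive multiple of $Y_1-\beta$. Every interior local maximizer has $\hat\beta=Y_1$, so none is consistent.

In the next two examples, $w_i=1$, $\theta_0=(1,0,0)^\top$, and all coordinates have the same penalty $p_n$, with $\tau_n=n^{-1/4}$. With $e=y-1$, the three scores at $\theta_0$ are

$$\frac{(\nu+1)e}{\nu+e^2},\qquad\frac{(\nu+1)e^2}{2(\nu+e^2)}-\frac12,\qquad\sqrt{\frac2\pi}\,e.$$

They are linearly independent, so $\bar{\mathcal I}_n=\mathcal I$ is positive definite.

**Example 2** (Condition (C6)). Let $p_n$ be smooth and nondecreasing, with $p'_n(1)=p''_n(1)=0$ and $p'_n(t)=\tau_n$ for $|t-1|\ge1/n$. All hypotheses of both theorems hold except (C6).

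Suppose that a $\sqrt n$-consistent local maximizer exists. By (A.2), $n^{-1/2}\nabla\ell(\hat\theta_n)=O_p(1)$, whereas $\sqrt n\,\tau_n\to\infty$. Stationarity thus forces $\hat\gamma=\hat\alpha=0$ and $|\hat\beta-1|<1/n$ with probability tending to 1. Then $\hat u=o_p(1)$, and (A.2) gives $Z_{n1}=\sqrt n\,p'_n(\hat\beta)+o_p(1)$. Since $p'_n\ge0$, this contradicts the nondegenerate normal limit of $Z_{n1}$.

**Example 3** (Condition (5)). Let $p'_n(t)=\tau_n\max(1-nt,0)$. All hypotheses of Theorem 2 hold except (5). Theorem 1 with no penalty provides a $\sqrt n$-consistent local maximizer $\tilde\theta_n$ of $\ell$. By (A.2),

$$\sqrt n(\tilde\theta_n-\theta_0)=\mathcal I^{-1}Z_n+o_p(1)\xrightarrow{\mathrm L}N_3(0,\mathcal I^{-1}).$$

With probability tending to 1, all coordinates of $\tilde\theta_n$ therefore exceed $1/n$ in absolute value. The penalty is locally constant there, so $\tilde\theta_n$ is a $\sqrt n$-consistent local maximizer of $\mathcal L$ that is not sparse.
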